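# MULTI-PLAYER BANDITS WITH DELAYED FEEDBACK: SHARP REGRET FOR ARBITRARY DELAY DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-player multi-armed bandits, players who select the same arm collide and earn nothing. The existing regret bound for delayed feedback needs a common sub-Gaussian delay law and has leading constant 323. We give a decentralized algorithm, DVC (Decentralized Vacate and Certify), for unknown delay laws that may be heavy-tailed, lose reports, or differ between players. For a common law, let $H(t)$ be the expected number of reports a player has received by round $t$. We show that, for every law and horizon, the optimal regret is $\max_{t\le T}t\log(1+H(t))/H(t)$ up to factors depending only on the arms and the number of players. DVC attains the exact centralized constant whenever this quantity dominates the wait for the first report. It also attains the exact first-order worst-case regret under a quantile constraint on the delay, however the quantile grows with the horizon.

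## 1 INTRODUCTION

Multi-player multi-armed bandits model radios that share a set of channels. In each round, $M$ players choose among $K$ arms, and players on the same arm receive no reward. With immediate feedback, decentralization is asymptotically free. Players can signal through collisions (Boursier & Perchet, 2019) and attain the centralized constant of Anantharam et al. (1987), as shown by Wang et al. (2020).

Delay breaks these protocols, because a signal reaches different players at different times. The manuscript *Multi-Player Multi-Armed Bandits with Delayed Feedback* (Anonymous; see also Fan et al., 2025) introduced this problem and proposed the algorithm DDSE. Its players postpone each update until everyone has received it with high probability. This needs light tails, and the resulting bound pays for both the mean and the spread of the delay. Player-dependent delays are left open there. Our comparisons refer to the manuscript's main result, its Theorem 2.

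A single player needs no tail assumption, since one quantile $d(\theta)$ of the delay suffices (Lancewicki et al., 2021). Several players face a further obstacle: if reports can be lost, no waiting time guarantees that a signal has arrived. We therefore design a protocol in which the players never have to agree on when to change their behavior.

Table 1: Regret for a common delay law. The quantities $G$, $c(\mu)$, $\Phi_0$ and $\Psi$ are defined in Section 2. The parameter $\alpha\in(0,1]$ is free, and $\Gamma^C$ is a polynomial in $K$, $1/\Delta$ and $1/\alpha$.

| Result | Delay | Regret |
|---|---|---|
| DDSE, as stated | sub-Gaussian | $\sum_k\frac{323\log T}{\theta\Delta_k}+\big(9+\frac{2M\sum_k\Delta_k}{K-M}\big)\mathbb E[d]+$ terms in $\sigma_d$ and the gaps |
| DVC | any | $\sum_k\frac{\log T}{\theta\Delta_k}+(G+2\alpha)d(\theta)+\Gamma^C/\theta$ |
| DVC and centralized lower bound | each law | $\Theta(\Psi(T))$ |
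| DVC and centralized lower bound | $\tau(1)=o(\Psi(T))$ | $(c(\mu)+o(1))\Psi(T)$ |
| DVC and centralized lower bound | worst law with $d(\theta)\le d_T$ | $(1+o(1))\Phi_0(d_T,\theta^{-1}\log T)$ |

### 1.1 CONTRIBUTION

Our main result, Theorem 2, is a finite-time bound with no moment assumption on the delays. It gives the optimal coefficient of $\log T$, and a coefficient of the delay arbitrarily close to the optimal one. For player-dependent laws, the delay term is the average of the players' quantiles. Theorem 1 supplies centralized lower bounds for the last three rows of Table 1.

The bound can also be of smaller order than any quantile bound. For delays uniform on $\{0,\dots,m-1\}$ with $m\le T$, DVC has regret $O(\sqrt m+\log T)$. The DDSE bound has order $m+\log T$, and $\min_\theta\{d(\theta)+\theta^{-1}\log T\}$ has order $\sqrt{m\log T}+\log T$.

Two devices make this possible. First, informed and uninformed players can follow one schedule without colliding. Second, each player gathers only a $1/M$ share of the statistical evidence, and checks that the others agree by finding that they have vacated the arms she rejects.

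Our optimality claims concern the dependence on the delay law and the horizon, for fixed arms. We have not optimized the degree of $\Gamma^C$. At short horizons this term can exceed the additive terms stated for DDSE.

## 2 PRELIMINARIES

There are $M<K$ players. As in DDSE, each knows $K$, $M$ and her own rank. In round $s$, player $j$ selects an arm $k$. She earns $X_k^j(s)\in[0,1]$ if she is alone on it, and $0$ otherwise. At the end of round $s+d_s^j$ she receives a *report* containing her reward, her collision indicator and $s$.

**Assumption 1.** *All rewards and delays are independent. The law of $X_k^j(s)$ depends only on $k$ and has mean $\mu_k$. The law of $d_s^j\in\{0,1,\dots,\infty\}$ depends only on $j$, has distribution function $F_j$, and is not concentrated at $\infty$.*

Order the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ and assume $\Delta:=\mu_{(M)}-\mu_{(M+1)}>0$. Let $\mathcal M^*$ be the set of the $M$ best arms and let $\Delta_k:=\mu_{(M)}-\mu_k$. The regret $R_T$ is $T\sum_{k\in\mathcal M^*}\mu_k$ minus the expected total reward in $T$ rounds.

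Let $d_j(\theta)$ be the $\theta$-quantile of $F_j$, and define
$$H_j(t):=\int_0^tF_j(u)\,du,\qquad \tau_j(x):=H_j^{-1}(x)\quad(x>0).$$
If $Q_j(t)$ counts the reports that $j$ has received by the end of round $t$, then $\mathbb EQ_j(t)=H_j(t)$. We drop the index $j$ when the player is clear or the law is common. The function $H$ is convex and 1-Lipschitz, with $H(0)=0$ and $H(t)\ge\theta(t-d(\theta))$. Hence $H(t)/t$ is nondecreasing and at most $F(t)$, and
$$\tau(x)+y\le\tau(x+y),\qquad \tau(x)\le\max\{1,x/y\}\,\tau(y),\qquad x\le\tau(x)\le d(\theta)+x/\theta.\tag{1}$$

Write $\mathrm{kl}$ for the Bernoulli divergence and put $I_k^\varepsilon:=\mathrm{kl}(\mu_k+\varepsilon\Delta,\ \mu_{(M)}-\varepsilon\Delta)$. For $k\notin\mathcal M^*$ and $\varepsilon\le1/4$, Pinsker's inequality gives $I_k^\varepsilon\ge\Delta^2/2$. Define
$$G:=\sum_{k\in\mathcal M^*}\mu_k-\frac MK\sum_{k=1}^K\mu_k,\qquad c(\mu):=\sum_{k\notin\mathcal M^*}\frac{\Delta_k}{I_k^0},\qquad \Psi(T):=\max_{0\le t\le T}t\,\frac{\log(1+H(t))}{H(t)},$$
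$$\Phi_\varepsilon(D,L):=GD+\sum_{k\notin\mathcal M^*}\Delta_k\Big(\frac L{I_k^\varepsilon}-\frac{MD}K\Big)_+ .$$
In $\Psi$, the ratio $0/0$ is read as $1$.

The quantity $G$ is the regret per round of uniform collision-free play. Thus $\Phi_\varepsilon$ is the cost of $D$ such rounds plus the cost of bringing each suboptimal arm up to $L/I_k^\varepsilon$ pulls. It is nondecreasing in both arguments, because $G\ge\frac MK\sum_{k\notin\mathcal M^*}\Delta_k$.

## 3 ALGORITHM

DVC has no leader and does not need the horizon. Its only parameter is $\alpha\in(0,1]$. It sets $w:=\lceil C_0K^2/\alpha\rceil$, where $C_0\ge1$ is a sufficiently large absolute constant.

### 3.1 SCHEDULE

Rounds are grouped into identical *blocks*. Each round of a block is a *slot* $(j,i,k,b)$, where $j,i$ are players and $k\ne b$ are arms. Player $j$ *owns* the slot. Slots with $i=j$ are *sampling slots* and occur $w$ times per block. The other slots occur once. A block therefore has $P:=MK(K-1)(w+M-1)$ rounds, in a fixed public order.

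In slot $(j,i,k,b)$, list the players cyclically from $i$, and list the arms other than $b$ cyclically from $k$. The $m$-th arm is the *home* of the $m$-th player. So $k$ is the home of $i$, and $b$ is nobody's home.

For a set $A$ of $M$ arms, the *$A$-assignment* is defined as follows. Players whose homes lie in $A$ stay at home. The other players, listed cyclically from $j$, take the arms of $A$ that are nobody's home, listed cyclically from $b$.

Let $g_p\in[0,1]$ be the mean of player $p$'s arm in the $\mathcal M^*$-assignment minus the mean of her home. The schedule has three properties.

- **(S1)** No assignment sends a player to another player's home. If each player either stays home or follows the $\mathcal M^*$-assignment, there is no collision, and the regret of the round is the sum of $g_p$ over the players at home.
- **(S2)** In slot $(j,j,k,b)$ with $k\notin\mathcal M^*$ and $b\in\mathcal M^*$, we have $g_j=\mu_b-\mu_k$.
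- **(S3)** Each player has every arm as her home equally often, both among the sampling slots and among all slots. The average of $g_p$ over a block is $G/M$.

The first two follow from the definitions. For (S3), a cyclic shift of the arm labels permutes the slots of each kind, so homes are uniform and $\sum_pg_p$ averages to $G$. A cyclic shift of the players shows that their shares are equal.

### 3.2 EXPLORATION

Let $S_j$ be the first multiple of $P$ with $Q_j(S_j)\ge1$. For $r\ge0$, put
$$h_r:=r^4\log3,\qquad t_r^j:=S_je^{h_r},\qquad \gamma_r:=(r+1)^{-1/2},\qquad \ell_r:=w+\frac{h_{r+1}}M+10(r+1)^3.$$
The player's *stage* $0$ is $[1,t_1]$, and her stage $r\ge1$ is $(t_r,t_{r+1}]$. Her *window* $r\ge0$ is $(t_r,2t_r]$. These are unions of blocks, and $t_{r+1}\ge3t_r$.

A *sample* is a pull of one's own home in a sampling slot. Let $T_k(t)$ count the player's samples of arm $k$ up to round $t$, reported or not. The empirical mean $\hat\mu_k$ uses only her reported samples, and is $0$ if there are none.

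At time $t_r$ she estimates the number of pulls needed per report by
$$v_r:=\frac{t_r}{Q(t_r)+w^22^r}.$$
She also records her $M$ empirically best arms $\hat A_r$ and the empirically worst arm $\hat b_r$ among them, breaking ties by label. For $k\notin\hat A_r$ with $\hat\mu_{\hat b_r}-\hat\mu_k\ge6\gamma_r$, she sets the target
$$n_{k,r}:=\frac{(1+5\gamma_r)\,v_r\,\ell_{r+1}}{\mathrm{kl}(\hat\mu_k+2\gamma_r,\ \hat\mu_{\hat b_r}-3\gamma_r)}.\tag{2}$$
All other targets are $0$. Targets count samples taken, so she does not keep exploring while their reports are in transit.

### 3.3 COMMUNICATION

Put $c_m:=\log(2Km(m+1))$. The *level-$\ell$ interval* of an arm with $m$ reported samples is $\{x:m\,\mathrm{kl}(\hat\mu_k,x)\le\ell+c_m\}$, or $[0,1]$ if $m=0$. A set $A$ of $M$ arms is *separated at level $\ell$* if the intervals of its arms lie strictly above those of all other arms. At most one set is separated.

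In stage $r\ge1$, player $j$ has a *certificate* for $A$ if the following holds for every $i\ne j$ and $k\notin A$: she has a collision-free report of a pull of $k$ in a slot $(j,i,k,\cdot)$ of her window $r-1$. Such a report proves that $i$ had vacated her home $k$.

**Algorithm 1** DVC (player $j$)

```
At the start of each block, with r the current stage:
    if some A is separated at level M*l_r, or some A is separated
       at level l_r and has a certificate: HOLD A for this block
    else: be BLIND for this block
In each round:
    default action: the A-assignment if holding A, home if blind
    if the round is in window r and is an owned slot (j,i,k,b):
        with probability q_r = (r+1)^2 v_r / t_r, pull k instead  (PROBE)
        otherwise, if i = j, b = b^_r and T_k + 1 <= n_{k,r},
            pull k instead                                       (TOP-UP)
```

Here $q_r\le(r+1)^22^{-r}/w^2\le1$. Only the owner of a slot departs from her default action, and in a sampling slot she departs only to go home. By (S1), samples never collide.

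## 4 THEORETICAL ANALYSIS

Call a set other than $\mathcal M^*$ *wrong*. Let $R_{expl}$ be the expected sum of $g_j$ over all players $j$ and all rounds up to $T$ in which $j$ is blind or tops up. Let $R_{com}$ be twice the expected number of probes, plus $M$ times the expected number of rounds in which someone holds a wrong set, both up to round $T$. A probe lowers the total mean reward by at most $2$, so (S1) gives
$$R_T\le R_{expl}+R_{com}.\tag{3}$$

### 4.1 CENTRALIZED LOWER BOUND

Let $\mathcal B$ be the class of Bernoulli instances with distinct means in $(0,1)$. A centralized algorithm sees all reports, controls all players, and may know $F$ and $T$. In asymptotic statements, $\mu$ is fixed, $T\to\infty$, and the delay law may depend on $T$. An algorithm is *efficient* if $R_T(\mu)=O(\Psi(T))$ for each $\mu\in\mathcal B$.

**Theorem 1.** *Let the players share one delay law, and let $\mu\in\mathcal B$.*

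*(a) There are $\mu'\in\mathcal B$ and $c>0$ such that $R_T(\mu)+R_T(\mu')\ge c\,\Psi(T)$ for all $F$, all $T$ and all centralized algorithms.*

*(b) If $\tau(1)=o(\Psi(T))$, every efficient centralized algorithm has $R_T(\mu)\ge(c(\mu)-o(1))\Psi(T)$.*

*(c) Fix $\theta\in(0,1]$. Let the delay equal $d_T\le T$ with probability $\theta$, and $\infty$ otherwise. Averaged over the relabelings of $\mu$, the regret of every efficient centralized algorithm is at least $(1-o(1))\Phi_0(d_T,\theta^{-1}\log T)$.*

The proof is in Appendix D.

The coefficient $G$ also shows that the delay term stated for DDSE needs a correction. Take $K=200$ and $M=100$, with fifty means near $0.9$, the rest near $0.1$, and all distinct. Let every delay equal $T$. No report arrives in time, so every algorithm loses at least $GT\approx20T$ on some relabeling. The stated bound is about $9T+O(\log T)$. It omits the cost of missing arms whose means lie well above $\mu_{(M)}$.

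### 4.2 DVC

Let $\rho:=\max_{i,j}\log(\tau_i(1)/\tau_j(1))$. This is $0$ for a common law.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds under Assumption 1. For $\varepsilon\in(0,1/4]$, put $\Gamma:=K(1+\rho)/(\alpha\varepsilon\Delta)$ and take any $N\ge\Gamma^C$. Define*
$$D_j:=\tau_j(N),\qquad L_j:=\max_{D_j\le t\le T}\frac{t\log H_j(t)}{H_j(t)},$$
*with $L_j:=0$ if $T<D_j$. Then, for every $T$, DVC satisfies*
$$R_T\le\frac1M\sum_{j=1}^M\Big[\Phi_\varepsilon(D_j,L_j)+\alpha D_j+\varepsilon L_j\Big].$$

The algorithm uses neither $\varepsilon$ nor $N$. The theorem follows from (3) and the next two lemmas, which are proved in Appendix B.

**Lemma 1.** *In the setting of Theorem 2, $R_{expl}\le\frac1M\sum_j[\Phi_\varepsilon(D_j,L_j)+\frac\alpha2D_j+\frac\varepsilon2L_j]$.*

**Lemma 2.** *In the setting of Theorem 2, $R_{com}\le\frac1M\sum_j[\frac\alpha2D_j+\frac\varepsilon2L_j]$.*

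The first consequence has the form of the DDSE bound.

**Corollary 1.** *For an absolute constant $C$, all $T$, all $\varepsilon\in(0,1/4]$ and all $\theta_1,\dots,\theta_M\in(0,1]$,*
$$R_T\le\frac1M\sum_{j=1}^M\Bigg[\Big(\varepsilon+\sum_{k\notin\mathcal M^*}\frac{\Delta_k}{I_k^\varepsilon}\Big)\frac{\log T}{\theta_j}+(G+2\alpha)\,d_j(\theta_j)+\frac{\Gamma^C}{\theta_j}\Bigg].$$
*For $\varepsilon=1/10$, the factor multiplying $\theta_j^{-1}\log T$ is at most $\sum_{k\notin\mathcal M^*}1/\Delta_k$.*

The second consequence matches each part of Theorem 1.

**Corollary 2.** *Let $\mu_{(M)}<1$.*

*(a) For every common law and every $T$, $R_T\le(K/(\alpha\Delta))^C\,\Psi(T)$.*

*(b) For fixed $\alpha$ and a common law with $\tau(1)=o(\Psi(T))$, $R_T\le(c(\mu)+o(1))\Psi(T)$. In particular, a fixed law with $p=\Pr(d<\infty)$ gives $\limsup R_T/\log T\le c(\mu)/p$.*

*(c) Fix $\theta$ and take $\alpha=1/\log\log T$. If $F_j(d_T)\ge\theta$ for all $j$, then $R_T\le(1+o(1))\Phi_0(d_T,\theta^{-1}\log T)$, uniformly over such laws.*

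In (c), the algorithm knows neither $d_T$ nor $\theta$. Both corollaries are proved in Appendix C.

## 5 CONCLUSION

For fixed Bernoulli arms and any common delay law, decentralized players attain the centralized order of regret. In the regimes of Corollary 2(b) and (c), they attain its leading constant. Two questions remain: how small the polynomial remainder can be made, and what the exact regret is for a given collection of unequal delay laws.

## REFERENCES

V. Anantharam, P. Varaiya, and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control*, 1987.

Anonymous. Multi-player multi-armed bandits with delayed feedback. Manuscript under double-blind review.

E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

S. Bubeck, T. Budzinski, and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. *COLT*, 2021.

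J. Fan et al. Multi-player multi-armed bandits with delayed feedback. *IJCAI*, 2025.

A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.

T. Jin, P. Xu, X. Xiao, and Q. Gu. Double explore-then-commit: Asymptotic optimality and beyond. *COLT*, 2021.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Y. Mei. Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks. *IEEE Trans. Information Theory*, 2008.

O. Schlisselberg, T. Lancewicki, P. Auer, and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.

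C. Vernade, O. Cappé, and V. Perchet. Stochastic bandit models for delayed conversions. *UAI*, 2017.

P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

## A RELATED WORK

In multi-player bandits, Boursier & Perchet (2019) use cyclic hopping and signaling by collisions. Wang et al. (2020) explore by giving up only the $M$-th best arm, as our top-ups do. Bubeck et al. (2021) make the actions of differently informed players compatible, by another construction. These works assume immediate feedback.

For one player with delays, Joulani et al. (2013) obtain additive penalties. Vernade et al. (2017) obtain asymptotic constants for a fixed known law, including censored feedback. Lancewicki et al. (2021) prove quantile bounds, and their lower bound uses the two-point law of our Theorem 1(c). Schlisselberg et al. (2025) obtain a delay term of the order of the average gap, which is $G$ for $M=1$. Han (2026) treats reward-dependent delays, which we exclude.

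We borrow several other ideas. The intervals are those of KL-UCB (Garivier & Cappé, 2011). Fixing an exploration budget from preliminary estimates appears in Jin et al. (2021), among others. Multiplying error probabilities by requiring local tests to agree is known from decentralized sequential testing (Mei, 2008).

## B PROOF OF THEOREM 2

We let the algorithm run forever. The letter $C$ denotes absolute constants. Exponents in $\Gamma^C$ may depend on $C_0$, but multiplicative constants do not. Note that $\Gamma\ge8$ and $w,P\le\Gamma^C$.

A nonnegative random variable $X$ is *tame* if $\mathbb EX^p\le\Gamma^{C_p}$ for every $p\ge1$, with $C_p$ depending only on $p$. Fixed polynomials in tame variables are tame, and so are maxima over players and arms. The letter $X$ denotes tame variables that may change from line to line. None depends on $N$ or $T$.

### B.1 AUXILIARY LEMMAS

A reward affects nothing before it is reported. As in Joulani et al. (2013), we may therefore draw an i.i.d. sequence for each player and arm, and assign its entries to samples in order of arrival. Let $\hat\mu^j_{k,m}$ be the mean of the first $m$ entries, and put
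$$V_j:=\sup_{k,m}\big(m\,\mathrm{kl}(\hat\mu^j_{k,m},\mu_k)-c_m\big)_+.$$
The $V_j$ are independent of each other and of all delays. Chernoff's bound for $[0,1]$-valued variables states that $\Pr(m\,\mathrm{kl}(\hat\mu^j_{k,m},\mu_k)>x)\le2e^{-x}$. A union bound gives
$$\Pr(V_j>x)\le e^{-x}\quad\text{for all real }x.\tag{4}$$
If a wrong set is separated at level $\ell$ for player $j$, some interval misses its mean, so $V_j>\ell$.

**Lemma 3.** *Let $Y_1,Y_2,\dots$ be i.i.d. in $\{0,1,\dots,\infty\}$ and not almost surely infinite. Put $Q(t)=\#\{s\le t:s+Y_s\le t\}$ and $H(t)=\mathbb EQ(t)$. There are tame $U$ and $Z$ such that, for all integers $t\ge0$,*
$$|Q(t)-H(t)|\le U(1+H(t))^{2/3},\qquad H(t)\le2Q(t)+Z.$$

*Proof.* For $m\ge0$, let $s_m$ be the first integer with $H(s_m)\ge m$. Then $H(s_m)<m+1$. For $u\ge1$, Bernstein's inequality gives
$$\Pr\big(|Q(s_m)-H(s_m)|>u(m+1)^{2/3}\big)\le2e^{-u(m+1)^{1/3}/3}.$$
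These probabilities sum to at most $Ce^{-u/6}$. If none of the events occurs, monotonicity between $s_m$ and $s_{m+1}$ gives the first inequality with $U=2u+2$. So the least valid $U$ is tame.

If $H(t)>\max\{1,2Q(t)\}$, the first inequality forces $1+H(t)\le64U^3$. Take $Z=1+64U^3$. □

Apply the lemma to player $j$'s delays. Since $Q_j(S_j-P)=0$, we get
$$S_j\le\tau_j(Z_j+P).\tag{5}$$
For $x\ge0$, Markov's inequality gives $\Pr(S_j\le e^{-x}\tau_j(1))\le H_j(e^{-x}\tau_j(1))\le e^{-x}$. With (1), (5) and the definition of $\rho$, this shows that
$$W:=\max_{i,j}\big|\log(S_j/\tau_i(1))\big|$$
is tame. Note that $|\log(S_i/S_j)|\le2W$.

**Lemma 4.** *Let $\xi_s$ be indicators adapted to $(\mathcal F_s)$, and let $p_s=\mathbb E[\xi_s\mid\mathcal F_{s-1}]$. For $x>0$ and $\gamma\in(0,1]$,*
$$\Pr\Big(\sum_sp_s\ge x,\ \sum_s\xi_s\le(1-\gamma)x\Big)\le e^{-\gamma^2x/2}.$$

*Proof.* The process $\exp\big(\sum_{s\le t}((1-e^{-\gamma})p_s-\gamma\xi_s)\big)$ is a nonnegative supermartingale. Since $1-e^{-\gamma}\ge\gamma-\gamma^2/2$, its limit is at least $e^{\gamma^2x/2}$ on the event. Apply Fatou's lemma and Markov's inequality. □

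Below, $\mathcal F_s$ is generated by all the reward sequences together with the coins and delays of rounds up to $s$.

### B.2 EXPLORATION

The next lemma shows that a player pays for the delay only once, however often she becomes blind.

**Lemma 5.** *There is a tame $X\ge1$ such that, for all $j$ and $r$, player $j$ is blind in at most $\tau_j(X(r+1)^4)$ rounds of stages $0,\dots,r$.*

*Proof.* For each arm $k$, fix a sampling slot in which $k$ is her home. Let $Y_{k,m}$ be her delay in that slot of her $m$-th blind block. Blindness is decided before a block starts, so these variables are i.i.d. with law $F_j$. We extend the sequence independently if there are finitely many blind blocks.

After $n\ge1$ blind blocks, she has at least $\#\{m\le n:\lceil Y_{k,m}/P\rceil\le n-m\}$ reported samples of $k$. This count has mean $\sum_{u=0}^{n-1}F(uP)\ge H((n-1)P)/P$. By Lemma 3, there is a tame $Z'$ such that every arm then has at least
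$$\tfrac12\big(H((n-1)P)/P-Z'\big)$$
reported samples.

By Pinsker's inequality, a level-$\ell$ interval based on $m$ samples lies within $2\sqrt{(\ell+V_j+c_m)/(2m)}$ of the true mean. For $\ell\le M\ell_r$, this is less than $\Delta/2$ whenever $m\ge m_0:=\Gamma^C(M\ell_r+V_j)$. So she is not blind in a block of stages $0,\dots,r$ if every arm has $m_0$ reported samples at its start.

Hence, if her $(n+1)$-st blind block lies in these stages, then $H((n-1)P)\le P(2m_0+Z')$. By (1),
$$(n+1)P\le\tau\big(P(2m_0+Z'+2)\big),$$
and this also holds for $n=0$. Finally, $M\ell_r\le\Gamma^C(r+1)^4$. □

**Lemma 6.** *Let $\zeta:=\varepsilon/(4K^2)$. There is a tame integer $r_*$ such that, for every player and every $r\ge r_*$:*

*(a) $H(t_r)\ge e^{h_r/2}$ and $v_r\le2t_r/H(t_r)$;*

*(b) $\hat A_r=\mathcal M^*$, $\mu_{\hat b_r}\le\mu_{(M)}+2\gamma_r$, and for $k\notin\mathcal M^*$,*
$$n_{k,r}\le\min\Big\{\frac{t_r}P,\ \Big(\frac1{MI_k^\varepsilon}+\zeta\Big)\frac{t_r\log H(t_r)}{H(t_r)}\Big\};$$

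*(c) she holds $\mathcal M^*$ throughout stage $r+1$.*

*Proof.* Fix player $j$ and $r\ge1$. Write $\gamma=\gamma_r$ and $f=H(t_r)/t_r\le F(t_r)$. Call a slot $(j,i,k,\cdot)$ of window $r$ *open* if $i=j$ or if $i$ holds a set that excludes $k$. By (S1), a probe in an open slot does not collide. Consider three events.

- **(E1)** $|\hat\mu^j_{k,m}-\mu_k|\le\gamma$ for all $k$ and all $m\ge r^2/(8P)$.
- **(E2)** For all $k$ and all integers $x\ge(r+1)^2$: if $fT_k(2t_r)\ge x$, then at least $(1-\gamma)x$ samples of $k$ are reported by $t_{r+1}$.
- **(E3)** For all $i$ and $k$: if $q_rf$ times the number of open slots $(j,i,k,\cdot)$ is at least $(r+1)^2/(4P)$, then more than $(r+1)^2/(8P)$ probes in these slots are reported by $t_{r+1}$.

Each event fails with probability at most $\Gamma^C(r+1)e^{-r/\Gamma^C}$. For (E1), sum Hoeffding's inequality over $k$ and $m$. For (E3), apply Lemma 4 with deviation $1/2$ to the indicators of a probe in such an open slot with delay at most $t_r$. These probes are reported by $3t_r\le t_{r+1}$.

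For (E2), we must allow for the dependence of $t_r$ on the early delays. Put
$$y_s:=e^{h_r}\min\{P\lceil s/P\rceil,\,S_j\}\le t_r.$$
Both $y_s$ and the event $\{s\le2t_r\}$ are $\mathcal F_{s-1}$-measurable. Apply Lemma 4 to the indicators that round $s\le2t_r$ is a sample of $k$ with delay at most $y_s$. For this application, reveal the coins of each round one step early, so that the actions are predictable too. Each such sample then has $p_s=F(y_s)$.

After $S_j$, we have $F(y_s)=F(t_r)\ge f$. The blocks up to $S_j$ are blind and contain equally many samples of $k$. Over these blocks, the average of $F(y_s)$ is a right Riemann sum for $t_r^{-1}\int_0^{t_r}F=f$, so it is at least $f$. Thus $\sum_sp_s\ge fT_k(2t_r)$. Summing $e^{-\gamma^2x/2}$ over $k$ and $x$ gives the claimed probability.

It follows that the last $r$ at which one of these events fails for some player is tame. In the rest of the proof, $r$ and $r-1$ exceed that index. They also exceed a sufficiently large fixed polynomial in $\Gamma$, $W$, $\max_iU_i$, $\max_iV_i$ and the variable $X$ of Lemma 5. This defines $r_*$, and the remaining argument is deterministic. In particular, $\gamma\le\varepsilon\Delta/4\le1/16$.

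*Step 1: the rate estimate.* Since $t_r\ge e^{h_r-W}\tau(1)$, we have $\log H(t_r)\ge h_r-W\ge h_r/2$. Lemma 3 then gives $|Q(t_r)+w^22^r-H(t_r)|\le\gamma H(t_r)$. Therefore
$$\frac1{1+\gamma}\le v_rf\le\frac1{1-\gamma},\tag{6}$$
which proves (a).

*Step 2: probes.* Suppose player $i$, possibly $j$ herself, is in stage $r'$ at some time in $j$'s window $r$. Then $t^i_{r'+1}>t_r^j$, so $\ell_{r'}\ge(h_r-2W)/M\ge V_i$. Thus $i$ is either blind or holds $\mathcal M^*$.

Also $h_{r+1}-h_r\ge2W+\log2$, so $r'\le r$. By Lemma 5 and (1), the number of rounds of this window in which $i$ is blind is at most
$$X(r+1)^4\tau_i(1)\le X(r+1)^4e^{W-h_r}t_r^j\le t_r^j/2.$$
So there are at least $t_r/(2P)$ open slots $(j,i,k,\cdot)$ whenever $k\notin\mathcal M^*$ or $i=j$. By (6), $q_rft_r/(2P)\ge(r+1)^2/(4P)$, and (E3) applies.

Hence $j$ has a certificate for $\mathcal M^*$ throughout stage $r+1$. The same argument for $r-1$, with $i=j$, shows that at time $t_r$ she has at least $r^2/(8P)$ reported samples of every arm.

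*Step 3: targets.* By Step 2 and (E1), all her empirical means are accurate to within $\gamma$ from time $t_r$ on. So $\hat A_r=\mathcal M^*$, $|\hat\mu_{\hat b_r}-\mu_{(M)}|\le\gamma$ at time $t_r$, and $\mu_{\hat b_r}\le\mu_{(M)}+2\gamma$. Every $k\notin\mathcal M^*$ receives the target (2). Its denominator lies between $I_k^\varepsilon$ and
$$J_k:=\mathrm{kl}(\mu_k+\gamma,\ \mu_{(M)}-2\gamma).$$
By (6),
$$\frac{1+5\gamma}{1+\gamma}\cdot\frac{\ell_{r+1}}{J_k}\le fn_{k,r}\le\frac{1+5\gamma}{1-\gamma}\cdot\frac{\ell_{r+1}}{I_k^\varepsilon}.\tag{7}$$
The right side is at most $\Gamma^C(r+1)^4\le H(t_r)/P$, which gives the first bound in (b). The second follows from (7), $I_k^\varepsilon\ge\Delta^2/2$ and
$$\frac{M\ell_{r+1}}{\log H(t_r)}\le\frac{M\ell_{r+1}}{h_r-W}\le1+\frac{\Gamma^C(1+W)}r.$$

*Step 4: suboptimal arms.* Fix $k\notin\mathcal M^*$ and put $x=\ell_{r+1}/J_k$. Since $J_k\le\log(1/(2\gamma))\le r+1$, we have $x\ge10(r+1)^2$.

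The window contains at least $t_r/P\ge n_{k,r}$ slots $(j,j,k,\hat b_r)$, so $T_k(2t_r)\ge n_{k,r}-1$. Let $m$ be the number of reported samples of $k$ at any time in stage $r+1$. By (7) and (E2),
$$m\ge(1-\gamma)\Big(\frac{1+5\gamma}{1+\gamma}x-2\Big)\ge(1+2\gamma)x-2\ge(1+\gamma)x.$$
As $m\ge(r+1)^2$, we have $\gamma\ge m^{-1/4}$. Hence
$$mJ_k-\ell_{r+1}\ge\frac{\gamma\, mJ_k}{1+\gamma}\ge\frac{m^{3/4}\Delta^2}4>c_m.$$
Since $\hat\mu_k\le\mu_k+\gamma$, the level-$\ell_{r+1}$ interval of $k$ lies strictly below $\mu_{(M)}-2\gamma$.

*Step 5: optimal arms.* Fix $k\in\mathcal M^*$. By Step 2, she pulls $k$ in every slot $(j,j,k,\cdot)$ of the window, so $fT_k(2t_r)\ge H(t_r)/P$. By (E2), she has $m\ge e^{h_r/2}/(4P)$ reported samples of $k$ throughout stage $r+1$. The level-$\ell_{r+1}$ interval therefore has radius at most $\sqrt{(\ell_{r+1}+c_m)/(2m)}\le\gamma$, and it lies in $[\mu_{(M)}-2\gamma,1]$.

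Steps 4 and 5 show that $\mathcal M^*$ is separated at level $\ell_{r+1}$. Together with the certificate from Step 2, this proves (c). □

We may enlarge $r_*$ by any fixed power of $\Gamma$.

For the early stages we need a bound on $v_r$ that always holds. Write $D=D_j$ and $L=L_j$. By (1), $t_r\le D(1+H(t_r)/N)$. Lemma 3 then gives
$$v_r\le D\Big(\frac{2^{-r}}{w^2}+\frac{2+Z_j}N\Big)\quad\text{for all }r.\tag{8}$$

**Proof of Lemma 1.** Fix a player and let $B$ be her total number of blind rounds. By Lemma 6(c), all of them lie in stages up to $r_*$. Lemma 5 and (1) give $B\le D(1+X/N)$. By (S3), these rounds cost at most $GB/M$.

*Top-ups in stages $r\le r_*$.* The denominator of (2) is at least $2\gamma_r^2$, so $n_{k,r}\le Cw(r+1)^5v_r$. Each top-up costs at most $1$. By (8), their total cost is at most
$$\sum_{r\le r_*}CKw(r+1)^5v_r\le D\Big(\frac{CK}w+\frac XN\Big).$$

*Top-ups in stages $r>r_*$ with $t_r<T$.* Put $z_k:=\max\{D/K,\ L/(MI_k^\varepsilon)\}$. Use the first bound of Lemma 6(b) when $t_r<D$, and the second otherwise. This gives $n_{k,r}\le z_k+\zeta L$.

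Sampling slots make up at least a fraction $1-M/w$ of each block. By (S3), these stages therefore begin with $T_k\ge(1-M/w)B/K$. So arm $k$ is topped up at most
$$\big(z_k+\zeta L-(1-M/w)B/K\big)_+$$
times in them. By (S2) and Lemma 6(b), each such top-up costs at most $\Delta_k+2\gamma_{r_*}$.

Define
$$\varphi(B):=\frac GMB+\sum_{k\notin\mathcal M^*}\Delta_k\Big(z_k-\frac BK\Big)_+.$$
The blind rounds and the late top-ups together cost at most
$$\varphi(B)+K\zeta L+\frac{MB}w+2\gamma_{r_*}\Big(D+\frac{3KL}{\Delta^2}\Big).$$
The slope of $\varphi$ lies in $[0,1]$, and $\varphi(D)=\Phi_\varepsilon(D,L)/M$. Thus $\varphi(B)\le\Phi_\varepsilon(D,L)/M+DX/N$. For $r_*\ge\Gamma^C$, the last term of the display is at most $D/w+\varepsilon L/(4K)$.

The player's whole contribution is therefore at most
$$\frac{\Phi_\varepsilon(D,L)}M+D\Big(\frac{CK}w+\frac XN\Big)+\frac{\varepsilon L}{2K}.$$
Choose $C_0$ so that $CK/w\le\alpha/(4K)$. Then choose the exponent in Theorem 2 so that $\mathbb EX/N\le\alpha/(4K)$. Take expectations, sum over the players, and use $M<K$. □

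### B.3 COMMUNICATION

**Proof of Lemma 2.** We bound the probes first and the wrong sets second.

*Probes.* The expected number of probes by player $j$ up to round $T$ is at most $\mathbb E\sum_{r:\,t_r<T}(r+1)^2v_r$. By (8), the terms with $r\le r_*$ sum to at most $D(C/w^2+X/N)$.

For $r>r_*$ with $t_r<T$, we have $t_r\log H(t_r)/H(t_r)\le D+L$. Lemma 6(a) then gives $v_r\le4(D+L)/h_r$. These terms sum to at most $C(D+L)/r_*$. With $r_*\ge\Gamma^C$, her probes contribute at most
$$D\Big(\frac Cw+\frac{\mathbb EX}N\Big)+\frac{\varepsilon L}{2K}\tag{9}$$
to $R_{com}$.

*Wrong sets.* Condition on $S_1,\dots,S_M$. These depend only on the delays, so the $V_i$ remain independent and satisfy (4). Stage $r$ of player $j$ has at most $t^j_{r+1}$ rounds. She can hold a wrong set $A$ in it in two ways.

First, $A$ may be separated at level $M\ell_r$. Then $V_j>M\ell_r\ge w+r+h_{r+1}$. The expected number of such rounds is at most $e^{-w-r}S_j$.

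Second, $r\ge1$ and $A$ may be separated at level $\ell_r$ and certified. Since $10(r+1)^3\ge r+h_{r+1}-h_{r-1}$, we then have
$$V_j>\ell_r\ge w+r+\log\frac{t^j_{r+1}}{t^j_{r-1}}+\frac1M\log\frac{t^j_{r-1}}{S_j}.$$
Choose $k\in\mathcal M^*\setminus A$. The certificate shows that each $i\ne j$ vacated $k$ in some round after $t^j_{r-1}$. In that round, $i$ held a wrong set and was in a stage $r'$ with $S_ie^{h_{r'+1}}>t^j_{r-1}$. Hence
$$V_i>\ell_{r'}\ge\frac1M\log\frac{t^j_{r-1}}{S_i}\qquad\text{for all }i\ne j.$$
The final thresholds depend only on the conditioned variables. By independence and (4), the expected number of rounds of this second kind is at most
$$t^j_{r+1}\cdot e^{-w-r}\,\frac{t^j_{r-1}}{t^j_{r+1}}\prod_{i=1}^M\Big(\frac{S_i}{t^j_{r-1}}\Big)^{1/M}=e^{-w-r}\prod_{i=1}^MS_i^{1/M}\le\frac{e^{-w-r}}M\sum_{i=1}^MS_i.$$

By (1) and (5), $\mathbb ES_i\le2D_i$ when $N\ge\Gamma^C$. Sum both kinds over $r$ and $j$, and multiply by $M$. Wrong sets contribute at most
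$$8Me^{-w}\sum_jD_j\le\frac{8K}w\sum_jD_j.$$
Add (9) for each player, and choose $C_0$ and the exponent as in the proof of Lemma 1. This proves Lemma 2, and with it Theorem 2. □

## C PROOF OF COROLLARIES 1 AND 2

**Corollary 1.** By (1), $D_j\le d_j(\theta_j)+N/\theta_j$. Also $t\le d_j(\theta_j)+H_j(t)/\theta_j$ and $H_j(t)\le t$. Therefore
$$L_j\le\frac{\log T}{\theta_j}+d_j(\theta_j)\frac{\log N}N.\tag{10}$$
Use $\Phi_\varepsilon(D,L)\le GD+L\sum_k\Delta_k/I_k^\varepsilon$ and $\sum_k\Delta_k/I_k^\varepsilon\le2K/\Delta^2$. Take $N$ to be a fixed power of $\Gamma$ so large that $(1+2K/\Delta^2)\log N/N\le\alpha$. This gives the bound. For $\varepsilon=1/10$, Pinsker's inequality gives $I_k^\varepsilon\ge1.28\Delta_k^2$, and $1/1.28+0.1<1$. □

**Corollary 2.** Take $N=\Gamma^C$ throughout.

(a) If $T\le\tau(1)$, then $\Psi(T)\ge T\log2$ and $R_T\le MT$. Otherwise $\Psi(T)\ge\tau(1)\log2$. Apply Theorem 2 with $\varepsilon=1/4$, using $D\le N\tau(1)$ and $L\le\Psi(T)$.

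(b) For fixed $\varepsilon$, $N$ is constant, so $D=o(\Psi(T))$. Hence $\limsup R_T/\Psi(T)\le\varepsilon+\sum_k\Delta_k/I_k^\varepsilon$. Let $\varepsilon\to0$. For a fixed law, $H(t)/t\to p$, and so $\Psi(T)\sim p^{-1}\log T$.

(c) Fix $\varepsilon$. By (1), $\rho\le\log(d_T+1/\theta)$. Thus $N\to\infty$ and $N=o(d_T+\log T)$. By (1) and (10),
$$D_j\le d_T+o(d_T+\log T),\qquad L_j\le\theta^{-1}\log T+o(d_T).$$
Since $\Phi_\varepsilon$ is nondecreasing and Lipschitz,
$$R_T\le\Phi_\varepsilon(d_T,\theta^{-1}\log T)+\varepsilon\theta^{-1}\log T+o(d_T+\log T).$$
Finally, $\Phi_0(D,L)\ge\max\{GD,\,c(\mu)L\}$, and both coefficients are positive. Let $\varepsilon\to0$. □

## D PROOF OF THEOREM 1

In this appendix, $T_k(s)$ counts the rounds up to $s$ in which exactly one player selects $k$. The regret of a round is at least the sum of $\Delta_k$ over the suboptimal arms selected by exactly one player.

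Fix $k\notin\mathcal M^*$ and $x\in(\mu_{(M)},\mu_{(M-1)})$, where $\mu_{(0)}:=1$. Let $\mu'\in\mathcal B$ be obtained by replacing $\mu_k$ with $x$. Under $\mu'$, each round not counted by $T_k$ costs at least $x-\mu_{(M)}$.

Take $t\in(0,T]$ and $a\in(0,1)$, and put $s=\lceil at\rceil$. Only rewards with delay at most $s-1$ can affect the first $s$ rounds. Consider the record of these rounds consisting of the actions, the delays and those rewards. By the chain rule, the divergence between its laws under $\mu$ and $\mu'$ is
$$\mathrm{KL}=F(s-1)\,\mathrm{kl}(\mu_k,x)\,\mathbb E_\mu T_k(s).$$
Moreover, $F(s-1)\le F(at)\le H(t)/((1-a)t)$.

The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) states that $\Pr_\mu(E)+\Pr_{\mu'}(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$ of the record. Take $E=\{T_k(s)>s/2\}$ and put $\kappa=\frac14\min\{\Delta_k,\,x-\mu_{(M)}\}$. We obtain
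$$R_T(\mu)+R_T(\mu')\ge\kappa\,at\,\exp\Big(-\frac{\mathrm{kl}(\mu_k,x)\,H(t)}{(1-a)t}\,\mathbb E_\mu T_k(T)\Big).\tag{11}$$

**(a)** Put $a=1/2$, $H=H(t)$ and $y=(R_T(\mu)+R_T(\mu'))/t$. Since $\mathbb E_\mu T_k(T)\le R_T(\mu)/\Delta_k$, inequality (11) gives
$$y\ge\frac\kappa2e^{-\beta yH},\qquad\beta:=\frac{2\,\mathrm{kl}(\mu_k,x)}{\Delta_k}.$$
Either $y\ge\log(1+H)/(2\beta H)$, or
$$y\ge\frac\kappa2(1+H)^{-1/2}\ge\frac\kappa2\cdot\frac{\log(1+H)}H.$$
Multiply by $t$ and maximize over $t$.

**(b)** Let $t$ attain the maximum in $\Psi(T)$, and put $H=H(t)$. For large $T$ we have $t\ge\Psi(T)>\tau(1)$, so $H>1$ and $t\le H\tau(1)$. Hence $\log(1+H)\ge\Psi(T)/\tau(1)\to\infty$.

By efficiency, the left side of (11) is $O(t\log(1+H)/H)$. Taking logarithms gives
$$\mathbb E_\mu T_k(T)\ge(1-o(1))\frac{(1-a)\Psi(T)}{\mathrm{kl}(\mu_k,x)}.$$
Let $a\downarrow0$ and $x\downarrow\mu_{(M)}$, multiply by $\Delta_k$, and sum over $k$.

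**(c)** No report affects the first $d_T$ rounds. Averaged over relabelings, each arm is therefore selected by exactly one player in at most $Md_T/K$ of them, and these rounds cost at least $Gd_T$. Let $\bar T_k$ be the average over relabelings of the expected count, up to $T$, of the arm with mean $\mu_k$. The average regret is at least
$$Gd_T+\sum_{k\notin\mathcal M^*}\Delta_k\Big(\bar T_k-\frac{Md_T}K\Big)_+.\tag{12}$$

If $d_T>\log^2T$, then $\Phi_0(d_T,\theta^{-1}\log T)=Gd_T$ for large $T$, and (12) suffices.

Otherwise, $t\le d_T+H(t)/\theta$ gives $\Psi(T)\le d_T+\theta^{-1}\log(1+T)=O(\log^2T)$. Apply (11) to each relabeling, with $t=T$ and $H(T)\le\theta T$. Using efficiency and then letting $a\downarrow0$ and $x\downarrow\mu_{(M)}$, we get
$$\bar T_k\ge(1-o(1))\frac{\log T}{\theta I_k^0}.$$
Thus (12) is at least $\Phi_0(d_T,\theta^{-1}\log T)-o(\log T)$. Since $\Phi_0(d_T,\theta^{-1}\log T)\ge c(\mu)\theta^{-1}\log T$, the claim follows. □
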